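# Limits of Closed-Form $\mathcal H^\infty$ Controllers for SISO Plants with Incommensurate Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skew Toeplitz formula expresses the optimal $\mathcal H^\infty$ controller of a time delay plant through the inner factor of its numerator. Gümüşsoy and Özbay gave this factor in closed form for numerators with finitely many unstable zeros ($F$-systems), with finitely many stable zeros ($I$-systems), and for products of the two. This paper proves converses for real delays. The numerator is assumed to have no imaginary axis zeros, with its highest-degree part bounded away from zero on that axis. If the delay differences are rationally independent, or are incommensurate with generic leading coefficients, then outside the $F$- and $I$-systems the inner factor satisfies no algebraic differential equation. For constant coefficients and arbitrary delays, the same holds outside the products. In these cases a nonzero controller given by the formula cannot be built from finitely many integrators, delays and FIR blocks with exponential-polynomial kernels. A first-order example also shows that, for rational delays, the size of the optimal controller is not bounded in terms of the order and the number of delays of the plant.

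## 1. Introduction

Optimal $\mathcal H^\infty$ controllers are known explicitly for several classes of delay plants. For dead-time systems, Meinsma and Zwart (2000) obtained controllers made of rational and finite impulse response (FIR) blocks. The skew Toeplitz theory of Foias, Özbay and Tannenbaum (1996), in the form given by Toker and Özbay (1995), covers far more general plants once their inner-outer factorization is available. Kashima, Özbay and Yamamoto (2005) treated stable pseudorational plants.

Gümüşsoy and Özbay (2006) carried out the factorization for quasi-polynomials with rational delays that are $F$-systems, $I$-systems or products of these, and derived the FIR structure of the controller. Gümüşsoy (2012) developed this further. Both papers present their class as the largest possible and regard rational delays as a mild restriction. Their proofs establish sufficiency, which leaves open whether other plants have other closed forms.

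For incommensurate delays, spectral factors exist as almost periodic series (Rodman, Spitkovsky and Woerdeman, 1998). Polynomial factors in several variables exist only under special conditions (Geronimo and Woerdeman, 2004). An infinite series may still be a classical special function, however. Excluding this requires a theorem like that of Hölder (1887), that the Gamma function satisfies no algebraic differential equation. The criterion of Ostrowski (1920) for Dirichlet series does not apply, because the exponents here lie in a finitely generated group.

In this paper we prove such a theorem. For almost every choice of delays, the $F$- and $I$-systems turn out to be the only numerators satisfying A.1–A.2 below whose inner factor has a closed form. We lift the zeros to a hypersurface in several variables and show that a differential equation forces its unstable part to continue analytically to an algebraic hypersurface.

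The lifting is classical (Avellar and Hale, 1980), and series cut along a line of irrational slope go back to Hecke (1922). The use of winding numbers on tori follows Forsberg, Passare and Tsikh (2000). Nevanlinna theory was applied to Hölder's theorem by Bank and Kaufman (1978). To our knowledge, the continuation result, Lemma 2.2, and its consequences are new.

## 2. Preliminary Definitions and Results

Let $P=m_nN_o/m_d$, with $m_n$ inner, $m_d$ rational and inner, and $N_o$ outer. For rational weights, the mixed sensitivity problem is to minimize
$$
\left\|\begin{bmatrix}W_1(1+PC)^{-1}\\ W_2PC(1+PC)^{-1}\end{bmatrix}\right\|_\infty \tag{1}
$$
over stabilizing controllers. Under the assumptions of Toker and Özbay (1995), the solution is
$$
C_{opt}=\frac{E_\gamma F_\gamma L_\gamma\, m_dN_o^{-1}}{1+m_nF_\gamma L_\gamma}, \tag{2}
$$
where $E_\gamma,F_\gamma,L_\gamma$ are rational. Only the form of (2) will be used.

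We consider $P=R/T$, where $R$ and $T$ are quasi-polynomials and
$$
R(s)=\sum_{l=1}^n r_l(s)e^{-h_ls}.
$$
Let $c_l$ be the leading coefficient of $r_l$, let $\delta=\max_l\deg r_l$, and put $R_\infty(s)=\sum_{\deg r_l=\delta}c_le^{-h_ls}$. The assumptions are:

- **A.1** The $r_l$ are nonzero real polynomials, $n\ge2$, and $0\le h_1<\dots<h_n$ are real.
- **A.2** $R$ has no imaginary axis zeros, and $\inf_\omega|R_\infty(i\omega)|>0$.
- **A.3** $T$ has finitely many unstable zeros, and $P$ has a factorization as above.

For rational delays, the second part of A.2 says that the asymptotic polynomial has no root of modulus one, a case the earlier papers also exclude. Assumption A.3 is needed only in Section 3.2.

Write $m_R$ for the inner factor of $R/(s+1)^\delta$. It is $e^{-h_1s}$ times the Blaschke product $M_R$ of the unstable zeros of $R$.

**Definition 2.1** (Gümüşsoy and Özbay, 2006). $R$ is an *$F$-system* if it has finitely many unstable zeros. It is an *$I$-system* if $\bar R(s)=e^{-h_ns}R(-s)$ is an $F$-system.

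In these two cases, respectively,
$$
m_R=e^{-h_1s}M_R,\qquad m_R=M_{\bar R}\,R/\bar R, \tag{3}
$$
with a rational Blaschke factor. The second formula holds because $R$ and $\bar R$ have equal moduli on the imaginary axis, hence equal outer factors. Neither formula needs rational delays.

**Definition 2.2.** A meromorphic function $f$ is *differentially algebraic* (DA) if $Q(f,f',\dots,f^{(N)})=0$ for some nonzero polynomial $Q$ with constant coefficients. Otherwise it is *hypertranscendental*.

Equivalently, $f$ is DA if $\mathbb C(f,f',\dots)$ has finite transcendence degree. DA functions are closed under arithmetic, differentiation, integration and composition. They include the elementary, Bessel, hypergeometric and Lambert functions. Thus any finite interconnection of integrators, fractional integrators, point delays and FIR blocks with exponential-polynomial kernels has a DA transfer function.

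### 2.1 Delay Systems on a Torus

Let $g=(g_1,\dots,g_d)$ be a basis of the group generated by the differences $h_l-h_1$. The delays are called *incommensurate* if $d\ge2$. The numbers $\langle\nu,g\rangle$, $\nu\in\mathbb Z^d$, are distinct.

Operations on $(\mathbb C\setminus0)^d$ are coordinatewise. Put $\operatorname{Log}z=(\log|z_1|,\dots,\log|z_d|)$ and $\mathbb T_x=\{\operatorname{Log}z=x\}$. The *line through $z$* is $s\mapsto ze^{-gs}$. Differentiation along lines is $D=-\sum g_k\theta_k$, where $\theta_k=z_k\,\partial/\partial z_k$. The orthogonal projection $\pi(z)$ of $\operatorname{Log}z$ onto $g^\perp$ is constant on lines.

We use three classical facts.

- **(K)** The curve $ze^{-ig\omega}$, $\omega\ge0$, is equidistributed in its torus, and likewise for $\omega\le 0$ (Kronecker–Weyl).
- **(PS)** A nonzero quasi-polynomial with complex coefficients has at most $C$ zeros in any horizontal strip of height one, where $C$ depends only on its delays and degrees (Pólya and Szegő, 1972, Part III, no. 206.2).
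- **(A)** A formal power series that is a root of a monic polynomial with convergent coefficients is convergent. This follows from the approximation theorem of Artin (1968), since there are only finitely many roots.

**Lemma 2.1.** *Let $f\not\equiv0$ be meromorphic in $\mathbb C$, with Nevanlinna characteristic $o(r)$. For $j\ge1$ and $\varepsilon>0$, the set where $|f^{(j)}/f|>\varepsilon$ has density zero on every vertical line.*

*Proof.* There are $k=o(r)$ zeros and poles $a$ in $|s|<2r$. The differentiated Poisson–Jensen formula gives
$$
f'(s)/f(s)=\sum_a\pm(s-a)^{-1}+o(1),\qquad |s|\le r .
$$
Group the terms by sign and by the side of the line on which $a$ lies. Each group is, up to sign, the boundary value of the Cauchy transform of a positive measure of mass at most $k$. By Kolmogorov's weak-type inequality, the sum exceeds $\varepsilon/2$ in modulus on a set of length $O(k/\varepsilon)=o(r)$.

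Derivatives of $f$ also have characteristic $o(r)$ (Hayman, 1964). For $j>1$, multiply the successive logarithmic derivatives. □

### 2.2 Continuation of Zero Sets

Let $q$ be a nonzero Laurent polynomial with zero set $V$. Let $U\subset g^\perp$ be an open ball, and put $X_U=\pi^{-1}(U)$. Let $\Delta$ be a divisor on $X_U$ with $0\le\Delta\le\operatorname{div}q$. That is, $\Delta$ is locally the zero set, with multiplicities, of a holomorphic factor of $q$. Define $\Psi$ by
$$
\Psi(ze^{-gs})=\sum_\zeta (s-\zeta)^{-2}, \tag{4}
$$
where $\zeta$ runs over the points of $\Delta$ on the line through $z$.

We first record some estimates. Let $\operatorname{Log}z\in\bar U$. A single monomial of $q(ze^{-gs})$ dominates when $|\operatorname{Re}s|$ is large, so all zeros satisfy $|\operatorname{Re}s|<b-1$ for a fixed $b>1$. By compactness and Hurwitz's theorem, $|q(ze^{-gs})|\ge c(\varepsilon)>0$ whenever $|\operatorname{Re}s|\le2b$ and $s$ is at distance at least $\varepsilon$ from the zeros.

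By (PS), the strip $|\operatorname{Re}s|\le b$ can be cut into rectangles $B_j\subset\{j\le\operatorname{Im}s\le j+2\}$, $j\in\mathbb Z$, whose boundaries keep a distance $\varepsilon$ from the zeros. Here $\varepsilon$ is independent of $z$. By uniform continuity of $q$, the same rectangles serve all nearby $z$.

Summing (4) rectangle by rectangle shows that $\Psi$ is holomorphic on $X_U\setminus V$. Near $V$, the function $\Psi+D^2\log\phi$ is holomorphic, where $\phi$ is a local equation of $\Delta$. Hence $q^{|\beta|+2}\theta^\beta\Psi$ is holomorphic on $X_U$ for every multi-index $\beta$.

The residues of (4) vanish. So for $\operatorname{Log}z\in U$ and $|\operatorname{Re}s|\ge2b$,
$$
\Psi(ze^{-gs})=\sum_j\frac1{2\pi i}\oint_{\partial B_j}\Psi(ze^{-g\sigma})\Big(\frac1{s-\sigma}-\frac1{s-ij}\Big)d\sigma .
$$
The kernel is $O(|s-ij|^{-2})$. The series converges locally uniformly in $z$ and may be differentiated. Therefore
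$$
|\theta^\beta\Psi(ze^{-gs})|\le\frac{C}{|\operatorname{Re}s|}\,\sup_{j}\sup_{\sigma\in\partial B_j}|\theta^\beta\Psi(ze^{-g\sigma})|. \tag{5}
$$

**Lemma 2.2.** *Suppose $Q(\Psi,D\Psi,\dots,D^N\Psi)=0$ for a nonzero polynomial $Q$ with constant coefficients. Then $\Delta$ is the restriction of the divisor of a Laurent polynomial factor of $q$.*

*Proof.* **Step 1: a maximal ball.** Since $\Psi$ determines $\Delta$, the identity theorem shows that an extension of $\Delta$ over a larger ball is unique and satisfies the same equation. Enlarge $U$ to the largest concentric ball over which $\Delta$ extends.

If $U=g^\perp$, we are done, because irreducible algebraic hypersurfaces are analytically irreducible. Suppose instead that $U$ has finite radius $\rho_*$. We will extend $\Delta$ further.

Take $Q(y_0,\dots,y_N)$ of least total degree, and put
$$
a_j=\frac{\partial Q}{\partial y_j}(\Psi,\dots,D^N\Psi).
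$$
By minimality, some $a_j\not\equiv0$. Let $j_0$ be the least such index.

**Step 2: behavior at the boundary.** Near $z_0\in V\cap\pi^{-1}(\partial U)$, use the coordinates $z_0e^{t-gs}$, with $t\in g^\perp\otimes\mathbb C$. By Weierstrass preparation, $q$ is a unit times a monic polynomial $w(s,t)$ in $s$. Over the convex set
$$
\Lambda=\{t:\ |t|<\varepsilon,\ \pi(z_0)+\operatorname{Re}t\in U\},
$$
$\Delta$ is given by a monic factor $w_\Delta$ of $w$ with bounded holomorphic coefficients.

At a boundary point $t$ of $\Lambda$ with $|t|<\varepsilon$, the cluster set of $w_\Delta$ is connected. It consists of monic factors of $w(\cdot,t)$, so it is a single polynomial. Thus $w_\Delta$ is continuous up to the boundary. By (PS), so are all $D^j\Psi$ and $a_j$, away from $V$.

Outside the zero set of a discriminant $\chi(t)\not\equiv0$, the distinct roots of $w$ are locally holomorphic. So $\Delta$ extends across every boundary point with $\chi(t)\ne0$.

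Fix $x\in\partial U$, and let $\Sigma_x$ be the compact set of points of $V\cap\pi^{-1}(x)$ across which $\Delta$ does not extend. In a chart centered on this set, $\pi^{-1}(x)$ corresponds to purely imaginary $t$, and $\chi$ vanishes only on a null set of such $t$. Hence
$$
\{z\in\mathbb T_x:\ ze^{-gs}\in\Sigma_x\text{ for some }s\text{ with }|\operatorname{Im}s|\le1\}
$$
is a compact null set. By (K) and (PS), for each $z\in\mathbb T_x$,
$$
\#\{s:\ |s|\le r,\ ze^{-gs}\in\Sigma_x\}=o(r). \tag{6}
$$

**Step 3: all derivatives are bounded.** For $\rho<\rho_*$, let $\bar U_\rho$ be the closed concentric ball of radius $\rho$, and put
$$
K_M(\rho)=\max\big\{|q^{M+2}\theta^\beta\Psi|(ze^{-gs}):\ |\beta|=M,\ \operatorname{Log}z\in\bar U_\rho,\ |\operatorname{Re}s|\le2b\big\}.
$$
We claim that every $K_M$ is bounded. For $M=0$ this follows from (4) and (PS).

Suppose $M\ge1$ is the first index for which the claim fails. Choose $\rho_k\uparrow\rho_*$ and maximizers $(\beta,z_k,s_k)$ with $s_k$ real. After passing to a subsequence, $\beta$ is fixed, $s_k\to s_*$, and $z_k\to z_*\in\mathbb T_x$ with $x\in\partial U$. Put
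$$
f_k(s)=\theta^\beta\Psi(z_ke^{-gs})/K_M(\rho_k).
$$
The entire functions $q(z_ke^{-gs})^{M+2}f_k(s)$ are bounded by one on $|\operatorname{Re}s|\le2b$ and have modulus one at $s_k$. Outside this strip, (5) gives $|f_k|\le C/|\operatorname{Re}s|$. By Montel's theorem, a subsequence of the $f_k$ converges, away from the zeros of $q(z_*e^{-gs})$, to a meromorphic $f\not\equiv0$ with the same bounds. In particular $f$ is not a polynomial, so $f^{(j_0)}\not\equiv0$.

Suppose $\Delta$ extends across $z_*e^{-gs_0}$. Then the moments $\oint(s-s_0)^l\Psi(ze^{-gs})\,ds$, $l\ge 0$, over a small circle about $s_0$ extend holomorphically to $z$ near $z_*$. Their derivatives stay bounded, so the corresponding moments of $f$ vanish, and $f$ is regular at $s_0$.

By (6), $f$ therefore has $o(r)$ poles in $|s|\le r$, and their orders are bounded. By (PS), every interval $[r,r+1]$ contains the radius of a circle that keeps a fixed distance from the zeros of $q(z_*e^{-gs})$. On these circles $f$ is uniformly bounded. Thus $f$ has characteristic $o(r)$.

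Now apply $\theta^\beta$ to the differential equation. This expresses $\sum_ja_jD^j\theta^\beta\Psi$ as a polynomial in the functions $D^j\theta^{\beta'}\Psi$ with $|\beta'|<M$. On $\operatorname{Re}s=3b$ these are bounded, by the choice of $M$, (5) and Cauchy's estimate. Dividing by $K_M(\rho_k)$ and passing to the limit gives
$$
a_{j_0}(z_*e^{-gs})=-\sum_{j>j_0}a_j(z_*e^{-gs})\,\frac{f^{(j)}(s)}{f^{(j_0)}(s)},\qquad\operatorname{Re}s=3b .
$$
By Lemma 2.1, the right side exceeds any given $\varepsilon$ in modulus only on a set of density zero. By (K) and continuity, $a_{j_0}$ vanishes on $\mathbb T_{x-3bg}$.

The Laurent coefficients of $a_{j_0}$ can be computed on $\mathbb T_{x'-3bg}$ for any $x'\in U$. Letting $x'\to x$ shows that all of them are zero. Since $X_U\setminus V$ is connected, $a_{j_0}\equiv0$. This contradiction proves the claim.

**Step 4: extension.** In a chart of Step 2, the power sums of the roots of $w_\Delta$ are
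$$
\frac1{2\pi i(l+1)}\oint s^{l+1}\Psi(z_0e^{t-gs})\,ds .
$$
By Step 3, every coefficient $\varphi$ of $w_\Delta$ has bounded derivatives of all orders on $\Lambda$ near $0$. As $\Lambda$ is convex, $\varphi$ has an asymptotic Taylor series $\hat\varphi$ at $0$.

Up to sign, $\varphi$ is an elementary symmetric function of some of the roots of $w$. So it satisfies a monic equation with coefficients holomorphic at $0$, and $\hat\varphi$ converges by (A).

The difference $\varphi-\hat\varphi$ satisfies such an equation too. If it were not identically zero, we could cancel a power of it and obtain an equation with constant term $c(t)\not\equiv0$. But then $|c|\le C|\varphi-\hat\varphi|$, so $c$ would vanish to infinite order at $0$ along an open cone. This is impossible. Hence $\varphi=\hat\varphi$, and $w_\Delta$ extends across $0$ as a factor of $w$.

The germs of these extensions are unique, so they glue near the compact set $V\cap\pi^{-1}(\bar U)$. Since $\pi$ is proper on $V$, this extends $\Delta$ over a larger ball, contradicting Step 1. □

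Suppose now that $q$ has no zeros on $\mathbb T_x$. We say that $q$ *splits* on $\mathbb T_x$ if $q=q_+q_-$ for Laurent polynomials $q_\pm$ such that, for all $z\in\mathbb T_x$, the zeros of $q_\pm(ze^{-gs})$ satisfy $\pm\operatorname{Re}s>0$.

If the winding number of $q$ in each variable is zero, then $\log q=\sum b_\nu z^\nu$ near $\mathbb T_x$. In that case put
$$
Y_q=\sum_{\langle\nu,g\rangle<0}b_\nu z^\nu .
$$

**Corollary 2.1.** *If $-D^2Y_q$ satisfies an equation as in Lemma 2.2 near $\mathbb T_x$, then $q$ splits on $\mathbb T_x$.*

*Proof.* On lines through points near $\mathbb T_x$, the zeros with $\operatorname{Re}s>0$ define a divisor $\Delta$ over a small ball. Let $\Psi$ be its sum (4), and let $\tilde\Psi$ be the sum over the remaining zeros. Hadamard's factorization on each line gives $-D^2\log q=\Psi+\tilde\Psi$, that is,
$$
\Psi+D^2Y_q=-\tilde\Psi-D^2(\log q-Y_q). \tag{7}
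$$
Along the line, the left side is holomorphic and bounded for $\operatorname{Re}s<\varepsilon$, and the right side for $\operatorname{Re}s>-\varepsilon$. The left side tends to zero as $s\to-\infty$. By Liouville's theorem, $\Psi=-D^2Y_q$. Now apply Lemma 2.2. □

## 3. Main Results

### 3.1 Factorization of the Plants

Let $R$ satisfy A.1–A.2. Write $h_l=h_0+\langle\nu_l,g\rangle$, and index the coefficients by $\mathcal A=\{\nu_1,\dots,\nu_n\}\subset\mathbb Z^d$. Then
$$
R(s)=s^\delta e^{-h_0s}p(s,e^{-gs}),\qquad p(\sigma,z)=\sum_{\nu\in\mathcal A}\sigma^{-\delta}r_\nu(\sigma)z^\nu .
$$
By A.2 and (K), $q_0=p(\infty,\cdot)$ has no zeros on $\mathbb T_0$. Translating $\mathcal A$, we choose $h_0$ so that all winding numbers of $q_0$ on $\mathbb T_0$ are zero.

Put $\kappa_\nu=\delta-\deg r_\nu$ and
$$
\Pi=\{v\in\mathbb R^d:\ \langle\nu,v\rangle\le\kappa_\nu\text{ for all }\nu\in\mathcal A\}.
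$$
For $v\in\Pi$, define
$$
\mathcal A_v=\{\nu\in\mathcal A:\langle\nu,v\rangle=\kappa_\nu\},\qquad q_v(z)=\sum_{\nu\in\mathcal A_v}c_\nu z^\nu .
$$
There are finitely many of these *leading forms* $q_v$. For example, $R=1+(s+3)e^{-s}+e^{-\sqrt2s}$ has $q_0=1$, while the vertex of $\Pi$ gives $q_v=z^{\nu_1}+1+z^{\nu_3}$.

Let $\mu=\min_{\mathbb T_0}|q_0|$. Then
$$
|q_0|\ge\mu\ \text{ on }\mathbb T_v\qquad\text{whenever }\langle\nu,v\rangle\le0\text{ for all }\nu\in\mathcal A_0. \tag{8}
$$
Indeed, let $k$ be an integer vector in this cone and let $u\in\mathbb T_0$. The polynomial $\xi\mapsto q_0(u\xi^{-k})$ has winding number zero on the unit circle. It therefore has no zeros in the disc, and its modulus there is at least $\mu$. The nonnegative multiples of such $k$ are dense in the cone, which proves (8).

**Lemma 3.1.** *Suppose $m_R$ is DA. Let $v\in\Pi$, with $v-\lambda g\in-\Pi$ for some real $\lambda$. Then, for large $\ell$, the form $q_v$ has no zeros on $\mathbb T_{-\ell v}$, has zero winding numbers there, and splits there.*

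*Proof.* Let $G(s)=\sum(s-\zeta)^{-2}$, summed over the unstable zeros of $R(s)R(-s)$. By Hadamard's factorization,
$$
G=-\big(\log(m_R(s)R(-s))\big)''.
$$
So $Q(G,\dots,G^{(N)})=0$ for some nonzero $Q$.

Replacing $R(s)$ by $R(-s)$ leaves $G$ unchanged. It replaces $(v,\lambda)$ by $(-v,-\lambda)$ and $q_v(z)$ by $q_v(e^{i\pi v}/z)$. We may therefore assume $\lambda\ge0$.

**Step 1: separating $s$ from the exponentials.** The function corresponding to $R(-s)$ is $p^*(\sigma,z)=p(-\sigma,1/z)$, and its polyhedron is $-\Pi$. Near $\{\infty\}\times\mathbb T_0$, put
$$
Y(\sigma,z)=Y_{p(\sigma,\cdot)}(z)+Y_{p^*(\sigma,\cdot)}(z).
$$
By (PS) and A.2, the function
$$
a(s)=G(s)+\frac{d^2}{ds^2}Y(s,e^{-gs})
$$
is holomorphic and bounded for large $|s|$ with $\operatorname{Re}s<\varepsilon$. As in (7), it has a second expression near the imaginary axis. That expression involves the stable zeros, the remaining terms of $\log(pp^*)$, and a multiple of $s^{-2}$. It is holomorphic and bounded for large $|s|$ with $\operatorname{Re}s>-\varepsilon$. Hence $a$ is holomorphic at infinity, and letting $s\to-\infty$ gives $a(\infty)=0$.

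Put $\mathcal D=\partial_\sigma+D$ and $H=a(\sigma)-\mathcal D^2Y$, so that $H(s,e^{-gs})=G(s)$. We claim that
$$
Q(H,\mathcal DH,\dots,\mathcal D^NH)\equiv0. \tag{9}
$$
The left side is holomorphic near $\{\infty\}\times\mathbb T_0$ and vanishes at $(i\omega,e^{-ig\omega})$ for large $\omega$. Its first nonzero Taylor coefficient in $1/\sigma$ would tend to zero along $e^{-ig\omega}$, contradicting (K). This proves (9).

**Step 2: moving the torus.** Let $\sigma_0>0$ be large, $|\sigma-\sigma_0|<1$, and $0\le\tau\le\log\sigma_0-\ell$. On $\mathbb T_{\tau v}$, each term of $p$ with $\kappa_\nu>0$ is
$$
O(\sigma_0^{-\kappa_\nu}e^{\tau\kappa_\nu})=O(e^{-\ell}).
$$
The other terms are bounded and sum to $q_0+O(1/\sigma_0)$. For large $\ell$, (8) gives $|p|\ge\mu/2$.

Thus $|p|$ is bounded above and below when $\operatorname{Log}z$ lies in a fixed-width neighborhood of the segment $\{\tau v\}$. The Laurent series of $\log p$ converges there. On a smaller neighborhood, its nonconstant terms are at most $Ce^{-\varepsilon|\nu|}$, uniformly in $\sigma_0$.

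The same holds for $p^*$ along $\tau(v-\lambda g)$. Moving from there to $\tau v$ multiplies each term of $Y_{p^*}$ by $e^{\tau\lambda\langle\nu,g\rangle}\le1$. So $Y$ and (9) continue along the whole segment $\{\tau v\}$.

**Step 3: the limit.** Substitute $z=\sigma_0^vu$, with $u$ near $\mathbb T_{-\ell v}$, and let $\sigma_0\to\infty$. Then $p\to q_v(u)$ uniformly. Hence $q_v$ has no zeros and zero winding numbers on this torus, and $Y_p\to Y_{q_v}$.

If $\lambda=0$, then likewise $Y_{p^*}\to Y_{q'}$, where $q'$ is a leading form of $p^*$. If $\lambda>0$, then $Y_{p^*}\to0$ by dominated convergence, and we put $q'=1$.

The limits do not depend on $\sigma-\sigma_0$, so all $\sigma$-derivatives tend to zero. By (9), $-D^2Y_{q_vq'}$ satisfies the equation $Q=0$. By Corollary 2.1, $q_vq'$ splits, and by unique factorization so does $q_v$. □

**Definition 3.1.** $R$ is *nondegenerate* if $q_v$ is an irreducible Laurent polynomial for every $v\in\Pi$ such that $\mathcal A_v$ is not collinear.

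**Theorem 3.1.** *Let $R$ satisfy A.1–A.2.*

*(i) If $m_R$ is DA, then $R_\infty$ is the product of an $F$-system and an $I$-system with constant coefficients. If $R$ itself has constant coefficients, the converse holds, and $m_R$ is then a ratio of quasi-polynomials.*

*(ii) If the delays are incommensurate and $R$ is nondegenerate, the following are equivalent:*

- *(a) $R$ is an $F$-system or an $I$-system;*
- *(b) $m_R$ is a ratio of quasi-polynomials;*
- *(c) $m_R$ is DA;*
- *(d) $h_0\notin(h_1,h_n)$.*

*Proof.* (i) Apply Lemma 3.1 with $v=0$. The divisors of the two factors are invariant under conjugation, so the factors can be taken real. The converse follows from (3).

(ii) Formula (3) shows that (a) implies (b), and (b) implies (c).

Call a subset of $\mathcal A$ *mixed* if $\langle\nu,g\rangle$ takes both signs on it. Then (d) says that $\mathcal A$ is not mixed. If $\langle\nu,g\rangle\ge0$ on $\mathcal A$, then (8) gives $|p(s,e^{-gs})|\ge\mu-O(1/|s|)$ for $\operatorname{Re}s\ge0$, so $R$ is an $F$-system. The opposite sign gives an $I$-system. Thus (d) implies (a).

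It remains to rule out that (c) holds with $\mathcal A$ mixed. For $v$ as in Lemma 3.1, we make two observations.

First, *the affine hull of $\mathcal A_v$ contains $0$.* Otherwise $\langle\nu,y\rangle=1$ on $\mathcal A_v$ for some $y$. Then $q_v(ze^{i\tau y})=e^{i\tau}q_v(z)$, which is incompatible with a continuous logarithm on a torus.

Second, *if $q_v$ is irreducible, then $\mathcal A_v$ is not mixed.* Since $q_v$ splits, all its zeros lie on one side. Move the torus to infinity along $\pm g$ on the other side. The winding numbers remain zero, and eventually they equal the exponent of the dominant monomial. So $\langle\nu,g\rangle$ attains its minimum or maximum over $\mathcal A_v$ at $\nu=0$.

By nondegeneracy, it now suffices to find $v$ as in Lemma 3.1 with $\mathcal A_v$ mixed and not collinear.

*Case 1: $\mathcal A_0$ is mixed and not collinear.* Take $v=0$.

*Case 2: $\mathcal A_0$ is mixed and collinear.* It lies on a line $\mathcal L$ through $0$. Since $d\ge2$, some points of $\mathcal A$ lie off $\mathcal L$, and these have $\kappa_\nu>0$. Let $v\in\mathcal L^\perp$ have least norm subject to $\langle\nu,v\rangle=\kappa_\nu$ for at least one of them. Then $\pm v\in\Pi$, and $\mathcal A_v$ contains both $\mathcal A_0$ and that point.

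*Case 3: $\mathcal A_0$ is not mixed.* Then a small multiple of $g$, of suitable sign, is an interior point of $\Pi$. Since $\mathcal A$ is mixed,
$$
\Pi=\{x+\tau g:\ x\in g^\perp,\ \tau_-(x)\le\tau\le\tau_+(x)\}.
$$
The continuous functions $\tau_\pm$ come from the constraints with $\pm\langle\nu,g\rangle>0$.

As $d\ge2$, there are two nonparallel exponents on which $\langle\nu,g\rangle$ has opposite signs. A positive combination of them is a nonzero vector of $g^\perp$, and its inner product with points of $\Pi$ is bounded above. Hence the projection $\Pi'=\{\tau_-\le\tau_+\}$ is a proper closed subset of $g^\perp$ containing $0$.

Let $x$ be a boundary point of $\Pi'$ nearest to $0$. Then $-x\in\Pi'$ and $\tau_-(x)=\tau_+(x)$. The point $v\in\Pi$ above $x$ therefore satisfies the hypothesis of Lemma 3.1, and $\mathcal A_v$ is mixed. If $\mathcal A_v$ were collinear, two oppositely directed constraints would be active at $v$. Then $\Pi$ would have no interior, a contradiction. □

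**Corollary 3.1.** *Let $R$ satisfy A.1–A.2, with $n\ge3$ and $h_2-h_1,\dots,h_n-h_1$ rationally independent. Then one coefficient $c_{l_0}$ of $R_\infty$ exceeds in modulus the sum of the moduli of the others. If $l_0\in\{1,n\}$, then $m_R$ is given by (3). Otherwise $m_R$ is hypertranscendental.*

*Proof.* By (K), the relative phases of the terms of $R_\infty$ are independent. Without a dominant coefficient, the terms could form a closed polygon, contradicting A.2. The dominant term determines the winding numbers, so $h_0=h_{l_0}$.

In the basis $g_l=h_{l+1}-h_1$, each noncollinear leading form is a monomial times a polynomial of degree one. So $R$ is nondegenerate, and Theorem 3.1(ii) applies. □

**Corollary 3.2.** *Fix incommensurate delays and the degrees of the $r_l$. For $(c_1,\dots,c_n)$ outside a proper algebraic set, the equivalences of Theorem 3.1(ii) hold for every $R$ satisfying A.1–A.2.*

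*Proof.* A noncollinear set of monomials defines a base-point-free linear system on $(\mathbb C\setminus0)^d$ whose image has dimension at least two. By Bertini's theorem, its general member is reduced and irreducible. Apply this to the finitely many noncollinear subsets of $\mathcal A$. □

### 3.2 Optimal $\mathcal H^\infty$ Controllers

**Theorem 3.2.** *Let $P=R/T$ satisfy A.1–A.3, and let $C_{opt}\not\equiv0$ have the form (2). Then $C_{opt}$ is DA if and only if $m_R$ is DA.*

*Suppose also that $R$ has constant coefficients, or is nondegenerate with incommensurate delays. Then $C_{opt}$ is either a ratio of quasi-polynomials or hypertranscendental, and Theorem 3.1 decides which.*

*Proof.* By A.3, $m_n$ is $m_R$ times an exponential and a rational function. Formula (2) gives
$$
PC_{opt}=\frac{E_\gamma F_\gamma L_\gamma\,m_n}{1+F_\gamma L_\gamma\,m_n}.
$$
Since $E_\gamma F_\gamma L_\gamma\not\equiv0$, this fractional linear relation can be inverted. So $C_{opt}$ and $m_R$ generate the same field over the ratios of quasi-polynomials. □

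## 4. Example

For $\alpha>1$, consider
$$
\dot x(t)=x(t)+u(t)+3u(t-1)+u(t-\alpha),\qquad y=x .
$$
Here $P=R/(s-1)$ with $R=1+3e^{-s}+e^{-\alpha s}$, and $1\le|R(i\omega)|\le5$. Take $W_1=0$ and $W_2=s+1$ in (1). This problem can be solved without (2).

Write $R=m_RR_o$, with $R_o$ outer and $R_o(1)>0$, and put $S=(1+PC)^{-1}$. Stabilization means $S,CS,PS\in\mathcal H^\infty$. For finite cost, it forces $(s+1)(1-S)=m_R\phi$ with $\phi\in\mathcal H^\infty$ and $\phi(1)=2/m_R(1)$. The cost is $\|\phi\|_\infty$, which is least exactly when $\phi$ is constant. Therefore
$$
\gamma_{opt}=\frac2{m_R(1)},\qquad C_{opt}=\frac{\gamma_{opt}(s-1)}{(s+1)R_o-\gamma_{opt}R}. \tag{10}
$$
This controller is stabilizing, since $R_o^{-1}\in\mathcal H^\infty$ and $S(1)=0$. It is the unique optimum.

For rational $\alpha$, the numerator is a polynomial in one exponential. It is then the product of an $F$-system and an $I$-system, and (10) is a ratio of quasi-polynomials. For every irrational $\alpha$, the dominant term is the middle one, so (10) is hypertranscendental by Corollary 3.1.

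This also gives a lower bound for rational delays. Say that a transfer function has *size* at most $B$ if it is a ratio of quasi-polynomials, each with at most $B$ delays and with coefficients of degree at most $B$. The lengths of the delays are unrestricted.

**Corollary 4.1.** *If rational numbers $\alpha_k>1$ converge to an irrational $\alpha$, the least size of the controller (10) for $\alpha_k$ tends to infinity.*

*Proof.* In the general ratio of size $B$, treat the coefficients, the delays, $s$ and the exponentials as indeterminates. They generate a field of finite transcendence degree that is closed under $d/ds$. So one nonzero equation $Q_B=0$ with constant coefficients holds for all transfer functions of size at most $B$.

By dominated convergence in the integral formula for $R_o$, the controllers for $\alpha_k$ converge to the controller for $\alpha$, uniformly on some disc. If a subsequence had size at most $B$, the limit would satisfy $Q_B=0$. But the limit is hypertranscendental. □

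## 5. Concluding Remarks

Under A.1–A.2, the factorizations of Gümüşsoy and Özbay remain valid for real delays, and they exhaust the DA inner factors in three settings:

- all coefficients, when the delay differences are rationally independent;
- generic coefficients, for any incommensurate delays;
- constant coefficients, for arbitrary delays.

The classification is not complete for the remaining numerators with nonconstant coefficients, namely the degenerate ones and those with commensurate delays. For these, Lemma 3.1 gives only necessary conditions.

The results concern exact optimality. They do not exclude finite suboptimal controllers, or FIR blocks with infinitely many taps.
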